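\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\centerline{\textbf{Sharp Skitovich--Darmois and Heyde inequalities for}}
\centerline{\textbf{complex and quaternion random variables}}

\bigskip

\begin{quote}\small
Let $\xi_1,\xi_2$ be independent complex random variables, not both degenerate, and let $\alpha=a+ib\ne0$. We show, with no moment assumptions, that the maximal correlation of $\xi_1+\xi_2$ and $\xi_1+\alpha\xi_2$ is at least $\sqrt{2(|\alpha|+a)}/(1+|\alpha|)$, and that this value is attained. If $b\ne0$ and $|\alpha|\ne1$, it is attained exactly when $\xi_1,\xi_2$ are Gaussian in the narrow sense with ratio of variances $|\alpha|$. This strengthens Feldman's theorem, by which the two forms can be independent only for negative $\alpha$. We also find the least maximal correlation for any number of variables. When zero lies outside the convex hull of the coefficients, we prove a linear stability estimate whose constant does not depend on the number of variables. Analogues are given for the Heyde condition and for quaternion random variables.
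\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

We identify $\mathbb{C}$ with $\R^2$, and a complex number $\alpha$ with the real matrix of the map $x\mapsto\alpha x$. The transposed matrix is then $\bar\alpha$, and
\begin{equation}\label{alg}
|\alpha x|=|\alpha|\,|x|,\qquad \langle x,\alpha x\rangle=|x|^2\re\alpha .
\end{equation}
A random variable is called degenerate if it is almost surely constant. In the terminology of \cite{VK}, a complex random variable is Gaussian in the wide sense if it is a Gaussian vector in $\R^2$, and Gaussian in the narrow sense if, in addition, its covariance matrix is scalar. Singular covariance matrices, including the zero matrix, are allowed.

The Ghurye--Olkin theorem \cite{GO} extends the Skitovich--Darmois theorem \cite[\S\,3.1]{KLR} to $\R^m$: if two linear forms in finitely many independent random vectors have non-singular matrix coefficients and are independent, then the vectors are Gaussian. For complex random variables the conclusion is Gaussianity in the wide sense \cite{Th,EK}. Vakhania and Chelidze \cite{VC} gave conditions on the coefficients of two forms in two variables under which the conclusion holds in the narrow sense. Feldman then showed that only degenerate variables can be characterized in this way.

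\begin{thmA}[{\cite[Theorem 1.1]{Fe}}]
Let $\alpha\in\mathbb{C}\setminus\{0\}$, and consider the forms $L_1=\xi_1+\xi_2$, $L_2=\xi_1+\alpha\xi_2$ in independent complex random variables. Unless $\alpha$ is a negative real number, $L_1$ and $L_2$ are independent only for degenerate $\xi_1,\xi_2$. For negative $\alpha$ they are independent for some $\xi_1,\xi_2$ that are Gaussian in the wide but not in the narrow sense.
\end{thmA}

Our aim is to determine how dependent the two forms must be. The maximal correlation $R(X,Y)$ of random vectors $X$ and $Y$ is the least $r\ge0$ such that
\begin{equation}\label{R}
2\Cov(f(X),g(Y))\le r\big(\Var f(X)+\Var g(Y)\big)
\end{equation}
for all real square integrable $f(X)$ and $g(Y)$. For nondegenerate $X,Y$ it is the supremum of the correlation coefficients of $f(X)$ and $g(Y)$. It vanishes exactly when $X$ and $Y$ are independent. The main result is as follows. No moments are assumed in it, or in any other theorem of this paper.

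\begin{theorem}\label{t1}
Let $\alpha=a+ib\ne0$. Let $\xi_1,\xi_2$ be independent complex random variables, not both degenerate, and put $L_1=\xi_1+\xi_2$, $L_2=\xi_1+\alpha\xi_2$.

$1$. We have
\begin{equation}\label{main}
R(L_1,L_2)\ge\rho(\alpha):=\frac{\sqrt{2(|\alpha|+a)}}{1+|\alpha|}.
\end{equation}
Equality holds if $\xi_1,\xi_2$ are Gaussian in the wide sense and their covariance matrices satisfy
\begin{equation}\label{G}
\Sigma_1=|\alpha|\Sigma_2,\qquad \alpha\Sigma_2=\Sigma_2\alpha .
\end{equation}

$2$. If $|\alpha|\ne1$ or $\alpha=-1$, there are no other cases of equality. In particular, for $b\ne0$ and $|\alpha|\ne1$, equality holds if and only if $\xi_1,\xi_2$ are Gaussian in the narrow sense and $\Sigma_1=|\alpha|\Sigma_2$.

$3$. If $|\alpha|=1$ and $\alpha\ne-1$, equality also holds for some non-Gaussian $\xi_1,\xi_2$.
\end{theorem}

Since $\rho(\alpha)=0$ exactly for negative $\alpha$, Theorem \ref{t1} contains Theorem A. It also shows that two linear forms do characterize nondegenerate Gaussian variables in the narrow sense, once independence is replaced by least possible dependence. For example, $R(\xi_1+\xi_2,\xi_1+2i\xi_2)\ge 2/3$, and the value $2/3$ occurs only for such variables.

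Now let $\beta_1,\dots,\beta_n$ be nonzero complex numbers, and let
\begin{equation}\label{forms}
L_1=\xi_1+\dots+\xi_n,\qquad L_2=\beta_1\xi_1+\dots+\beta_n\xi_n .
\end{equation}
Any two forms with nonzero coefficients can be brought to this shape by rescaling the variables. Put
\begin{equation}\label{rho}
\rho_*=\min_{\sigma}\frac{\big|\sum_j\sigma_j\beta_j\big|}{\big(\sum_j\sigma_j\big)^{1/2}\big(\sum_j\sigma_j|\beta_j|^2\big)^{1/2}},
\end{equation}
where the $\sigma_j$ are nonnegative and not all zero. Thus $\rho_*>0$ if and only if zero is outside the convex hull of $\beta_1,\dots,\beta_n$. Along with $R$ we use a much weaker measure of dependence,
$$
\Delta(X,Y)=\sup_{A,B}\big|\PP(X\in A,\,Y\in B)-\PP(X\in A)\PP(Y\in B)\big|,
$$
where $A$ and $B$ run over half-planes, open or closed. Clearly $\Delta\le R/4$. The distance in variation from the law of $(\xi_1,\dots,\xi_n)$ to the degenerate laws is
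\begin{equation}\label{q}
q=1-\prod_{j=1}^np_j,\qquad p_j=\max_x\PP(\xi_j=x).
\end{equation}

\begin{theorem}\label{t2}
Let $\xi_1,\dots,\xi_n$ be independent complex random variables, not all degenerate, and let $L_1,L_2$ be given by \eqref{forms} with nonzero $\beta_j$.

$1$. We have $R(L_1,L_2)\ge\rho_*$. Equality holds for centred Gaussian variables with covariance matrices $\sigma_jI$, where $\sigma$ is a minimizer in \eqref{rho}.

$2$. There is an absolute constant $c>0$ such that
\begin{equation}\label{stab}
c\min(\rho_*,q)\le\Delta(L_1,L_2)\le q .
\end{equation}
\end{theorem}

Thus, as soon as $\Delta<c\rho_*$, all the $\xi_j$ are constant outside an event of probability at most $\Delta/c$. This linear rate is optimal by the upper bound in \eqref{stab}. The threshold $c\rho_*$ is also optimal up to an absolute factor, because the Gaussian variables of statement 1 have $q=1$ and $\Delta\le\rho_*/4$. Section 4 gives the corresponding inequalities for the Heyde condition. Section 5 treats quaternions, and shows that Gaussian vectors determine the infimum of $R$ for arbitrary matrix coefficients.

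The qualitative theory has been carried over to infinite forms and to groups; see \cite{Ib,Fe26} and the references there. Its stability was studied by Gabovich and by Mahvari and Kramer (see \cite{MK}). Those estimates concern closeness to Gaussian laws in terms of distribution functions or characteristic functions, whereas \eqref{stab} is scale invariant and produces atoms. The maximal correlation of partial sums of independent identically distributed variables was found in \cite{DKS}, and the finite variance assumption was removed in \cite{BDK,No}. Stable vectors are treated in \cite{CC}. Two special cases of our results are easy: the degeneracy criterion $\rho_*>0$ for exactly independent forms can be deduced from the Ghurye--Olkin theorem, and for finite variances the lower bounds for $R$ are a computation with covariances. The substance of Theorems \ref{t1} and \ref{t2} lies in their validity for all distributions, in the cases of equality, and in \eqref{stab}.

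\section{Proof of Theorem \ref{t1}}

For random vectors we write $\Cov(U,W)=\E\langle U-\E U,W-\E W\rangle$ and $\Var U=\Cov(U,U)$. Summation over coordinates shows that \eqref{R} extends to vector-valued $f,g$. Let $R_0(X,Y)$ be the least $r\ge0$ for which \eqref{R} holds for all \emph{odd} $f$ and $g$. Then $R_0\le R$. A tilde denotes symmetrization: $\tilde X=X-X'$, where $X'$ is an independent copy of $X$. The proof uses three lemmas, the first of which collects known facts.

\begin{lemma}\label{known}
$1$. If $(X,Y)$ is Gaussian, then linear $f$ and $g$ suffice in the definition of $R(X,Y)$.

$2$. If $(\tilde X,\tilde Y)$ is the symmetrization of $(X,Y)$, then $R(\tilde X,\tilde Y)\le R(X,Y)$.
\end{lemma}

For statement 1 see \cite{KR}. Statement 2 follows from the Cs\'aki--Fischer identity $R((X,X'),(Y,Y'))=\max(R(X,Y),R(X',Y'))$, valid for independent pairs $(X,Y)$ and $(X',Y')$; see \cite[Theorem 6.2]{CF} or \cite[Theorem 2.2]{CC}.

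The next lemma is proved by the familiar operator method of limit theorems. To a random vector $Z_j$ we attach the operator
\begin{equation}\label{op}
\A_jG(u)=\E G(u+Z_j)-G(u).
\end{equation}
Such operators commute, and $I+\A_j$ does not increase the supremum norm. If $Z_j$ is symmetric, then $\A_jG=\E\,\delta_{Z_j}G$, where
$$
\delta_zG(u)=\tfrac12\big(G(u+z)+G(u-z)\big)-G(u).
$$

\begin{lemma}\label{add}
Let $F$ be a smooth function on $\R^N$, bounded together with each of its derivatives, with $F(0)=0$. Let $Z_1,\dots,Z_n$ be independent random vectors in $\R^N$. Suppose that $p=1$, or that $p=2$ and all $Z_j$ are symmetric. Then
$$
\Big|\E F\Big(\sum_jZ_j\Big)-\sum_j\E F(Z_j)\Big|\le C_F\Big(\sum_j\E\min(1,|Z_j|^p)\Big)^2,
$$
where $C_F$ depends only on $F$.
\end{lemma}

{\bf Proof}. Let $\|G\|_k$ be the largest of the supremum norms of the derivatives of $G$ of orders $0,\dots,k$, and let $v_j=\E\min(1,|Z_j|^p)$. Taylor's formula gives $\|\A_jG\|_k\le2v_j\|G\|_{k+p}$. Telescoping twice, we obtain
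$$
\prod_j(I+\A_j)=I+\sum_j\A_j+\sum_{i<j}\Big(\prod_{l<i}(I+\A_l)\Big)\A_i\A_j .
$$
Apply this identity to $F$ and evaluate at zero. The last sum contributes at most $4\|F\|_{2p}\sum_{i<j}v_iv_j$ in absolute value. $\Box$

\medskip

Fix $\rho>0$, and consider the points $z=(x,y)\in\R^k\times\R^k$ such that
\begin{equation}\label{cone}
2\langle x,y\rangle\ge\rho\,(|x|^2+|y|^2).
\end{equation}
The key observation is that the bounded odd map $T(x)=x/\sqrt{1+|x|^2}$ preserves this inequality. Indeed, put
$$
K(z)=2\langle T(x),T(y)\rangle-\rho\,\big(|T(x)|^2+|T(y)|^2\big),
$$
and let $s=\sqrt{1+|x|^2}$, $w=\sqrt{1+|y|^2}$. Then \eqref{cone} gives
\begin{equation}\label{K}
\frac{K(z)}{\rho}\ge\frac{s^2+w^2-2}{sw}-2+\frac1{s^2}+\frac1{w^2}
=\frac{(s-w)^2}{sw}+\Big(\frac1s-\frac1w\Big)^2
\ge\frac{(|x|^2-|y|^2)^2}{sw(s+w)^2}.
\end{equation}

\begin{lemma}\label{core}
Let $\rho>0$, and let $\Lambda_1,\dots,\Lambda_n$ be linear subspaces of $\R^k\times\R^k$ on which \eqref{cone} holds. Let $Z_j$ be independent random vectors with values in $\Lambda_j$, not all degenerate, and let $(X,Y)=\sum_jZ_j$. Then $R_0(X,Y)\ge\rho$.
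\end{lemma}

{\bf Proof}. If all $Z_j$ have finite second moments, apply \eqref{cone} to $Z_j-\E Z_j\in\Lambda_j$, take expectations and add. This gives $2\Cov(X,Y)\ge\rho(\Var X+\Var Y)>0$, as required.

Otherwise put $V_p(t)=\sum_j\E\min(1,|tZ_j|^p)$ for $t>0$. By monotone convergence, $V_2(t)/t^2\to\infty$ as $t\to0$. For every $N>0$ the Cauchy--Schwarz inequality gives
$$
V_1(t)\le ntN+\Big(\sum_j\PP(|Z_j|>N)\Big)^{1/2}V_2(t)^{1/2}.
$$
Hence $V_1^2=o(V_2)$ as $t\to0$. Let $U=T(tX)$ and $W=T(tY)$. Since $|T(x)|\le\min(1,|x|)$, both $|\E U|$ and $|\E W|$ are at most $V_1$. Apply Lemma \ref{add} with $p=1$ to the vectors $tZ_j$ and to two functions: $K$, which is nonnegative on each $\Lambda_j$ by \eqref{K}, and $|T(x)|^2+|T(y)|^2$, which is at least $\frac12\min(1,|z|^2)$. With a constant $C$ independent of $t$, we get
\begin{gather*}
2\Cov(U,W)-\rho(\Var U+\Var W)\ge-CV_1^2,\\
\Var U+\Var W\ge\tfrac12V_2-CV_1^2 .
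\end{gather*}
Letting $t\to0$ proves the lemma. $\Box$

\medskip

{\bf Proof of Theorem \ref{t1}}. Write $\rho=\rho(\alpha)$.

1. For negative $\alpha$ inequality \eqref{main} is trivial. For any other $\alpha$ put
$$
\omega=\frac{\alpha+|\alpha|}{\sqrt{2(|\alpha|+a)}} .
$$
Then $\omega^2=\alpha$, and
\begin{equation}\label{om}
2\re\beta=\rho\,(1+|\beta|^2)\qquad\text{for }\beta=\omega\text{ and }\beta=\omega^{-1}.
\end{equation}
Let $\eta_1=\omega^{-1}\xi_1$, $\eta_2=\omega\xi_2$, $Z_j=(\xi_j,\eta_j)$, and
$$
(X,Y)=Z_1+Z_2=(L_1,\omega^{-1}L_2).
$$
By \eqref{alg} and \eqref{om}, each $Z_j$ lies in a subspace on which \eqref{cone} holds with equality. Lemma \ref{core} yields \eqref{main}.

Suppose now that $\xi_1,\xi_2$ are Gaussian and \eqref{G} holds, with $\alpha\ne0$ arbitrary. The matrix $S=\Sigma_2^{1/2}$ commutes with $\alpha$ and $\bar\alpha$. Hence $\langle u,L_1\rangle$ and $\langle v,L_2\rangle$ have variances $(1+|\alpha|)|Su|^2$ and $|\alpha|(1+|\alpha|)|Sv|^2$, and covariance $\langle(|\alpha|+\alpha)Su,Sv\rangle$. Since $\big||\alpha|+\alpha\big|^2=2|\alpha|(|\alpha|+a)$, Lemma \ref{known} gives $R(L_1,L_2)\le\rho$.

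\smallskip

2. Assume that $R(L_1,L_2)=\rho$. If $\alpha$ is negative, the forms are independent, so $\xi_1,\xi_2$ are Gaussian by the Ghurye--Olkin theorem. The cross-covariance matrix $\Sigma_1+\alpha\Sigma_2$ vanishes, which is \eqref{G}. This case is as in \cite{Fe}. In the remaining case $\rho>0$ and $|\omega|\ne1$, and we keep the notation introduced above.

We first prove that the second moments are finite. On the subspaces containing $Z_1$ and $Z_2$ we have $|y|=|\omega|^{\mp1}|x|$. So \eqref{K} shows that $K(z)\ge c_\alpha\min(1,|z|^4)$ there, with $c_\alpha>0$. On the other hand, $T(t\tilde X)$ and $T(t\tilde Y)$ have mean zero, and $R(\tilde X,\tilde Y)\le\rho$ by Lemma \ref{known}. Therefore $\E K(t\tilde Z_1+t\tilde Z_2)\le0$ for all $t>0$. Put
$$
U_t=\min(1,|t\tilde Z_1|^2)+\min(1,|t\tilde Z_2|^2).
$$
Lemma \ref{add} with $p=2$ now gives the reverse Cauchy--Schwarz inequality
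$$
\E U_t^2\le2\sum_j\E\min(1,|t\tilde Z_j|^4)\le\frac2{c_\alpha}\sum_j\E K(t\tilde Z_j)\le C(\E U_t)^2,
$$
where $C$ does not depend on $t$. Choose $N$ so that the event $|\tilde Z_1|^2+|\tilde Z_2|^2>N^2$ has probability at most $1/(4C)$. Splitting $\E U_t$ according to this event, we find $\E U_t\le t^2N^2+\frac12\E U_t$. Thus $t^{-2}\E U_t\le2N^2$. Letting $t\to0$, we see that $\tilde Z_j$, and hence $\xi_j$, have finite second moments.

We may now assume that $\E\xi_j=0$. The next step is the usual link between maximal correlation and linear regression (see \cite{DKS}). For any square integrable vector $f(X)$, the expression
$$
2\Cov(X+sf(X),Y)-\rho\big(\Var(X+sf(X))+\Var Y\big)
$$
is nonpositive for all real $s$, and it vanishes at $s=0$ by \eqref{om}. Its derivative at zero must vanish, that is, $\E\langle f(X),Y-\rho X\rangle=0$. The roles of $X$ and $Y$ can be exchanged, so
\begin{equation}\label{reg}
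\E(Y\mid X)=\rho X,\qquad \E(X\mid Y)=\rho Y .
\end{equation}

Let $\lambda=\omega^{-1}-\rho$. By \eqref{om}, $\omega-\rho=-|\alpha|\lambda$. In particular $\lambda\ne0$, since $\omega\ne\omega^{-1}$. We have
$$
Y-\rho X=\lambda(\xi_1-|\alpha|\xi_2),\qquad X-\rho Y=\lambda(\eta_2-|\alpha|\eta_1),
$$
and \eqref{reg} becomes
$$
\E(\xi_1-|\alpha|\xi_2\mid\xi_1+\xi_2)=0,\qquad \E(\eta_2-|\alpha|\eta_1\mid\eta_1+\eta_2)=0 .
$$
Let $\psi_j$ be the logarithm of the characteristic function of $\xi_j$ near zero, with $\psi_j(0)=0$. Multiplying the first relation by $e^{i\langle u,\xi_1+\xi_2\rangle}$ and taking expectations, we get $\nabla\psi_1=|\alpha|\nabla\psi_2$, whence $\psi_1=|\alpha|\psi_2$. In the same way, the second relation gives $\psi_2(\bar\omega u)=|\alpha|\psi_1(\bar\omega^{-1}u)$. Consequently $\Sigma_1=|\alpha|\Sigma_2$, and near zero
\begin{equation}\label{polya}
\psi_2(\bar\alpha u)=|\alpha|^2\psi_2(u).
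\end{equation}

We solve \eqref{polya} by iteration, as in P\'olya's characterization of the normal law. Write $\psi_2(u)=-\frac12\langle\Sigma_2u,u\rangle+|u|^2\chi(u)$, where $\chi(u)\to0$ as $u\to0$. The quadratic terms in \eqref{polya} give $\alpha\Sigma_2\bar\alpha=|\alpha|^2\Sigma_2$, which completes \eqref{G}. What remains of \eqref{polya} is $\chi(\bar\alpha u)=\chi(u)$. One of the maps $\bar\alpha$, $\bar\alpha^{-1}$ is a strict contraction, so $\chi=0$ near zero. Thus the characteristic functions of $\xi_1$ and $\xi_2$ agree with Gaussian ones near zero. Gaussian laws are determined by their moments, so $\xi_1$ and $\xi_2$ are Gaussian. Finally, a symmetric $(2\times2)$-matrix commutes with a nonreal $\alpha$ if and only if it is scalar.

\smallskip

3. For $\alpha=1$ both sides of \eqref{main} always equal $1$. Let $|\alpha|=1$ and $\alpha\ne\pm1$. Then $|\omega|=1$ and $\rho=\re\omega\in(0,1)$. Choose $\varepsilon\in(0,1)$ with
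$$
\rho^2+\varepsilon^2+\varepsilon\le\rho(1-\varepsilon).
$$
Let $\gamma$ be the standard Gaussian law. Take a rotation invariant law $\mu\ne\gamma$ such that the density of $\mu\times\mu$ with respect to $\gamma\times\gamma$ lies in $[1-\varepsilon,1+\varepsilon]$. Such a law is not Gaussian. Let $\xi_1,\xi_2$ have the law $\mu$; then so do $\eta_1,\eta_2$. By exchangeability, $\E(\xi_j\mid X)=X/2$ and $\E(\eta_j\mid Y)=Y/2$, and this gives \eqref{reg}.

Decompose centred square integrable functions of $X$ and of $Y$ as $\langle u,X\rangle+f(X)$ and $\langle v,Y\rangle+g(Y)$, where $f(X)$ is orthogonal to the affine functions of $X$, and $g(Y)$ to those of $Y$. By \eqref{reg}, the two mixed terms in their covariance vanish. Since $X$ and $Y$ have the same law, \eqref{reg} also shows that the linear parts have correlation at most $\rho$. It remains to prove that $\E f(X)g(Y)\le\rho\|f\|\|g\|$, where $\|f\|$ and $\|g\|$ are the $L^2$ norms of $f(X)$ and $g(Y)$.

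Let the subscript $0$ indicate that $(\xi_1,\xi_2)$ is given the law $\gamma\times\gamma$. For all square integrable $U,W$ we have $|\E UW-\E_0UW|\le\varepsilon\|U\|_0\|W\|_0$. Hence, under $\gamma\times\gamma$, the projections of $f$ and $g$ on the affine functions have norms at most $\varepsilon\|f\|_0$ and $\varepsilon\|g\|_0$. Under this law $X/\sqrt2$ and $Y/\sqrt2$ are standard jointly Gaussian vectors with cross-covariance $\rho I$. By Mehler's formula, conditional expectation multiplies the Hermite polynomials of degree $k$ by $\rho^k$. It follows that $\E_0f(X)g(Y)\le(\rho^2+\varepsilon^2)\|f\|_0\|g\|_0$, and so
$$
\E f(X)g(Y)\le\frac{\rho^2+\varepsilon^2+\varepsilon}{1-\varepsilon}\,\|f\|\|g\|\le\rho\|f\|\|g\| .\qquad\Box
$$

\section{Proof of Theorem \ref{t2}}

Multiplication of all $\beta_j$ on the left by the same nonzero number changes neither $\rho_*$ nor any of the measures of dependence considered in this paper. We use this freedom as follows.

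\begin{lemma}\label{dual}
If $\rho_*>0$, then after such a multiplication
\begin{equation}\label{disc}
2\re\beta_j\ge\rho_*(1+|\beta_j|^2),\qquad j=1,\dots,n .
\end{equation}
\end{lemma}

{\bf Proof}. Take a minimizer in \eqref{rho} with $\sum\sigma_j=1$. Choose the multiplier so that $\sum\sigma_j|\beta_j|^2=1$ and $\sum\sigma_j\beta_j$ is real and positive. The latter sum then equals $\rho_*$. Increasing one $\sigma_j$ by $s>0$, we get
$$
|\rho_*+s\beta_j|^2\ge\rho_*^2(1+s)(1+s|\beta_j|^2).
$$
The terms of first order in $s$ give \eqref{disc}. $\Box$

\medskip

For statement 2 the quadratic error in Lemma \ref{add} is too large, because it does not contain the factor $\rho_*$. We shall instead take logarithms of the operators $I+\A_j$, and for this we need a space on which the $\A_j$ have small norm.

Let $\mathcal{B}$ be the space of bounded continuous real functions on $\R^2\times\R^2$ whose restriction to every straight line, parametrized by arc length, extends to an entire function of exponential type at most $2$. Recall that if such an entire function $g$ is bounded by $M$ on the real axis, then $|g(s+it)|\le Me^{2|t|}$ and, by Bernstein's inequality, $|g'(s)|\le2M$ for real $s,t$ \cite[Chapters 6 and 11]{Bo}. By the first bound, $\mathcal{B}$ is a Banach space in the supremum norm, and the operators \eqref{op} act on it. By the second bound, applied twice,
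\begin{equation}\label{bern}
\sup_\Lambda|\delta_zG|\le2\min(1,|z|^2)\sup_\Lambda|G|
\end{equation}
for every $G\in\mathcal{B}$, every linear subspace $\Lambda$, and every $z\in\Lambda$.

For probability measures on $\R^2\times\R^2$ put
$$
d(\nu,\nu')=\sup_{A,B}|\nu(A\times B)-\nu'(A\times B)|,
$$
where $A,B$ are half-planes.

\begin{lemma}\label{test}
There are a function $F(x,y)$ in $\mathcal{B}$, odd in $y$, and absolute constants $c_1>0$, $C_1\ge1$ with the following properties.

$1$. The integrals of any translate of $F$ with respect to probability measures $\nu$ and $\nu'$ differ by at most $4d(\nu,\nu')$.

$2$. Let $\rho>0$, $2\re\beta\ge\rho(1+|\beta|^2)$, and $\Lambda=\{(x,\beta x):x\in\R^2\}$. Then for all $z\in\Lambda$
\begin{equation}\label{F}
F(z)\ge c_1\rho\min(1,|z|^2),\qquad \sup_\Lambda|\delta_zF|\le C_1F(z).
\end{equation}
\end{lemma}

{\bf Proof}. In this proof $c$ and $C$ denote positive absolute constants. The function
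$$
h(s)=\frac2\pi\int_0^s\frac{1-\cos u}{u^2}\,du
$$
is odd and entire of exponential type $1$, and on the real axis it increases from $-1$ to $1$. For $s\ge0$,
\begin{equation}\label{h}
c\min(1,s)\le h(s)\le\min(1,s),\qquad 0\le h'(s)\le\frac C{1+s}.
\end{equation}
Let $d\theta$ be the uniform probability measure on the unit sphere, and put
$$
J(x)=\int\theta\,h(\langle\theta,x\rangle)\,d\theta,\qquad F(x,y)=\langle J(x),J(y)\rangle .
$$
Then $F$ is an average of the functions $\langle\theta,\theta'\rangle h(\langle\theta,x\rangle)h(\langle\theta',y\rangle)$. Hence it belongs to $\mathcal{B}$ and is odd in $y$. Also, $h(s)$ is the average of $\sign(s-u)$ with respect to the probability density $h'(u)/2$, where we set $\sign0=1$. So every translate of $F$ is an average of linear combinations of four indicators of products of half-planes, with coefficients at most $1$ in absolute value. This proves statement 1.

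By rotation invariance, $J(x)=\varphi(|x|)x/|x|$, where $\varphi(s)=\int|\theta_1|h(s|\theta_1|)\,d\theta$. Since $|\theta_1|\le1$, the function $\varphi$ also satisfies \eqref{h}, with other constants. We have $F(x,y)=F(y,x)$, and the condition on $\beta$ is preserved when $\beta$ is replaced by $\beta^{-1}$. So we may assume that $r=|\beta|\le1$. By \eqref{alg},
$$
F(x,\beta x)=\frac{\re\beta}{r}\,f(x),\qquad f(x)=F(x,rx)=\varphi(|x|)\varphi(r|x|).
$$
Put $m(x)=\min(1,|x|)\min(1,r|x|)=\min(1,r|x|,r|x|^2)$. Then $f\ge cm$. For $z=(x,\beta x)$ we have $m(x)\ge\frac r2\min(1,|z|^2)$, and $\re\beta\ge\rho/2$. This gives the first inequality in \eqref{F}.

Next, $0\le f\le1$, and at a point of norm $s$
$$
|\nabla f|=\varphi'(s)\varphi(rs)+r\varphi(s)\varphi'(rs)\le Cr .
$$
On every line $f$ has exponential type at most $1+r\le2$, and so does its derivative. By Bernstein's inequality, the second derivative of $f$ along any line is also bounded by $Cr$. These three bounds give $\sup|\delta_xf|\le Cm(x)\le C_1f(x)$, which is the second inequality in \eqref{F}. $\Box$

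\medskip

Denote by $\Delta^*(X,Y)$ the distance $d$ between the laws of $(X,Y)$ and $(X,-Y)$. The following lemma serves both Theorem \ref{t2} and its analogue in Section 4.

\begin{lemma}\label{log}
Under the assumptions of Theorem \ref{t2}, $\Delta^*(\tilde L_1,\tilde L_2)\ge c_2\rho_*q$, where $c_2>0$ is an absolute constant.
\end{lemma}

{\bf Proof}. We may assume that $\rho_*>0$ and that \eqref{disc} holds. Put $D=\Delta^*(\tilde L_1,\tilde L_2)$. For $t>0$ let
$$
Z_j=t(\tilde\xi_j,\beta_j\tilde\xi_j),\qquad v_j=\E\min(1,|Z_j|^2).
$$
The sum $\sum v_j$ is continuous in $t$ and tends to zero as $t\to0$. As $t\to\infty$, it tends to
$$
\sum_j\PP(\tilde\xi_j\ne0)\ge\sum_j(1-p_j)\ge q>0 .
$$
Fix $t$ so that $\sum v_j=q/(4C_1)$.

Consider the operators \eqref{op} on $\mathcal{B}$. By \eqref{bern}, $\|\A_j\|\le2v_j$, so $\sum\|\A_j\|\le\frac12$. Let $\A$ and $\A_*$ be the operators attached in the same way to $t(\tilde L_1,\tilde L_2)$ and $t(\tilde L_1,-\tilde L_2)$. Then $I+\A=\prod(I+\A_j)$, and telescoping gives $\|\A\|\le\frac12$. By reflection, $\|\A_*\|\le\frac12$. Define logarithms by the power series. The operators commute and $\prod(1+\|\A_j\|)-1\le e^{1/2}-1<1$, so the series may be rearranged to give
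\begin{equation}\label{logs}
\log(I+\A)=\sum_j\log(I+\A_j).
\end{equation}
We apply both sides to the function $F$ of Lemma \ref{test} and evaluate at zero.

By statement 1 of that lemma, $\|(\A-\A_*)F\|\le4D$. Since $\A$ and $\A_*$ commute,
$$
\|(\A^k-\A_*^k)F\|\le k\,2^{1-k}\cdot4D,\qquad k\ge1 .
$$
As $F$ is odd in $y$, we have $\A_*^kF(0)=-\A^kF(0)$. Hence $|\A^kF(0)|\le k\,2^{2-k}D$, and
\begin{equation}\label{up}
\big(\log(I+\A)F\big)(0)\le4D .
\end{equation}

On the other hand, $\A_jF(0)=\E F(Z_j)$. The vector $Z_j$ takes values in $\Lambda_j=\{(x,\beta_jx)\}$, so \eqref{bern} and \eqref{F} give
$$
|\A_j^kF(0)|\le(2v_j)^{k-1}\sup_{\Lambda_j}|\A_jF|\le(2v_j)^{k-1}C_1\E F(Z_j).
$$
Since $\sum_{k\ge2}(2v_j)^{k-1}/k\le2v_j\le1/(2C_1)$, we obtain
\begin{equation}\label{low}
\big(\log(I+\A_j)F\big)(0)\ge\tfrac12\E F(Z_j)\ge\tfrac12c_1\rho_*v_j .
\end{equation}
Together, \eqref{logs}--\eqref{low} give $4D\ge c_1\rho_*q/(8C_1)$. $\Box$

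\medskip

{\bf Proof of Theorem \ref{t2}}. 1. If $\rho_*>0$, normalize the coefficients by Lemma \ref{dual}. Then \eqref{cone} holds with $\rho=\rho_*$ on the subspaces $\{(x,\beta_jx)\}$, and Lemma \ref{core} gives
\begin{equation}\label{R0}
R(L_1,L_2)\ge R_0(L_1,L_2)\ge\rho_* .
\end{equation}
For $\rho_*=0$ this is trivial. For the Gaussian variables in the statement, $L_1$ and $L_2$ have covariance matrices $\sum\sigma_jI$ and $\sum\sigma_j|\beta_j|^2I$, and cross-covariance matrix $\sum\sigma_j\beta_j$. By Lemma \ref{known}, $R(L_1,L_2)=\rho_*$.

2. Write $\Delta=\Delta(L_1,L_2)$. The form $L_1$ takes some value with probability at least $1-q$. Hence each event $\{L_1\in A\}$, or its complement, has probability at most $q$. This gives $\Delta\le q$.

The class of products of half-planes is invariant under translations and changes of sign. Therefore the symmetrizations of two laws satisfy
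\begin{equation}\label{sym}
d(\tilde\nu,\tilde\nu')\le2d(\nu,\nu').
\end{equation}
Let $\nu$ be the law of $(L_1,L_2)$, and $\nu'$ the product of its marginals. Then $\tilde\nu'$ is invariant under $(x,y)\mapsto(x,-y)$, so $\Delta^*(\tilde L_1,\tilde L_2)\le4\Delta$. By Lemma \ref{log}, $\Delta\ge c_2\rho_*q/4$. This proves \eqref{stab} when $q\ge1/4$.

Let $q<1/4$. After shifts we may assume that $\PP(\xi_j=0)=p_j$. Each form is nonzero with probability at most $q$. Both forms are nonzero when exactly one $\xi_j$ is nonzero, and this has probability
$$
\sum_j(1-p_j)\prod_{i\ne j}p_i\ge q(1-q).
$$
Take $A=\{x:\langle\theta,x\rangle>0\}$ and $B=\{y:\langle\theta',y\rangle>0\}$, and average over independent uniform unit vectors $\theta,\theta'$. We get
$$
4\Delta\ge\PP(L_1\ne0,\,L_2\ne0)-\PP(L_1\ne0)\PP(L_2\ne0)\ge q(1-2q)\ge q/2 .\qquad\Box
$$

\section{The Heyde inequality for complex random variables}

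Heyde \cite{He} characterized real Gaussian variables by a different property of two linear forms: the conditional law of $L_2$ given $L_1$ is symmetric. For $L_1=\xi_1+\xi_2$ and $L_2=\xi_1+\alpha\xi_2$ with complex $\alpha\notin(-\infty,0]$, this property forces degeneracy \cite[Theorem 3.1]{Fe}. The proof there uses a reduction to independent forms that is formulated for two variables. The lemmas above need no such reduction.

Let $H(X,Y)$ be the least $r\ge0$ such that
\begin{equation}\label{H}
2\E f(X)g(Y)\le r\big(\E f(X)^2+\E g(Y)^2\big)
\end{equation}
for all square integrable $f(X)$ and $g(Y)$ with $g$ odd. Then $H\le1$. Each of $H(X,Y)$ and $\Delta^*(X,Y)$ vanishes if and only if the conditional law of $Y$ given $X$ is symmetric.

\begin{theorem}\label{t3}
Let $\xi_1,\dots,\xi_n$ be independent complex random variables, not all degenerate, and let $L_1,L_2$ be given by \eqref{forms} with nonzero $\beta_j$.

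$1$. We have $H(L_1,L_2)\ge\rho_*$, with equality for the Gaussian variables of Theorem \ref{t2}.

$2$. We have $\Delta^*(L_1,L_2)\ge c\rho_*q$, where $c>0$ is an absolute constant.
\end{theorem}

{\bf Proof}. 1. Write $H=H(L_1,L_2)$. Let $g$ be odd and $m=\E g(L_2)$. Replacing $f$ by $f-\E f(L_1)+m$ in \eqref{H}, we get
$$
2\Cov(f(L_1),g(L_2))+2m^2\le H\big(\Var f(L_1)+\Var g(L_2)+2m^2\big).
$$
Since $H\le1$, this shows that $H\ge R_0(L_1,L_2)$, and \eqref{R0} applies. For centred Gaussian variables $m=0$ for every odd $g$. In that case \eqref{R} implies \eqref{H}, so $H\le R(L_1,L_2)=\rho_*$.

2. Apply \eqref{sym} to the laws of $(L_1,L_2)$ and $(L_1,-L_2)$. This gives $\Delta^*(\tilde L_1,\tilde L_2)\le2\Delta^*(L_1,L_2)$, and Lemma \ref{log} finishes the proof. $\Box$

\begin{remark}
It follows that the symmetry of the conditional law of $L_2$ given $L_1$ forces all $\xi_j$ to be degenerate if and only if zero lies outside the convex hull of $\beta_1,\dots,\beta_n$. In statement 2 the exponents of $\rho_*$ and $q$ cannot be lowered. Indeed, the Gaussian variables of statement 1 have $q=1$ and $\Delta^*\le2\Delta\le\rho_*/2$, while $\Delta^*\le q$ whenever $\PP(\xi_j=0)=p_j$ for all $j$. We do not describe all cases of equality in statement 1.
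\end{remark}

\section{Inequalities for quaternion random variables and random vectors}

We identify the quaternions with $\R^4$, and a quaternion $\alpha$ with the matrix of left multiplication by $\alpha$. Its real part is denoted by $a$. In the definitions of $\Delta$ and $\Delta^*$ half-planes are replaced by half-spaces. The next theorem strengthens the degeneracy statements of \cite[Theorems 4.1 and 4.2]{Fe}.

\begin{theorem}\label{t4}
Theorems \ref{t2} and \ref{t3} hold for quaternion random variables and nonzero quaternion coefficients. So does Theorem \ref{t1}, except for the second sentence of statement $2$. Thus, if $|\alpha|\ne1$ or $\alpha=-1$, equality in \eqref{main} holds exactly for Gaussian vectors, not both degenerate, whose covariance matrices satisfy \eqref{G}.
\end{theorem}

{\bf Proof}. Relations \eqref{alg} hold for quaternions, and the transpose of $\alpha$ is again $\bar\alpha$. In the proof of Theorem \ref{t1}, the numbers $\bar\alpha$, $\omega$, $\bar\omega$ and $\lambda$ lie in the commutative field $\R+\R\alpha$, so all identities between them remain true. In Section 3 the coefficients are multiplied only on the left. The lemmas of Section 2 were proved in any dimension, and in Lemma \ref{test} the dimension affects only the constants. Thus all arguments apply, apart from the final observation in the proof of statement 2 of Theorem \ref{t1}, which concerns $(2\times2)$-matrices. $\Box$

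\begin{remark}
The exception is necessary. For a nonreal quaternion $\alpha$, the orthogonal projection on the plane $\R+\R\alpha$ commutes with $\alpha$ and is not scalar. So in the quaternion case equality in \eqref{main} does not imply Gaussianity in the narrow sense.
\end{remark}

Finally, we show that the extremal role of Gaussian laws does not depend on the algebra of coefficients.

\begin{theorem}\label{t5}
Let $\xi_j$, $j=1,\dots,n$, be independent random vectors in $\R^{m_j}$. Let $A_j:\R^{m_j}\to V$ and $B_j:\R^{m_j}\to W$ be arbitrary linear maps into finite-dimensional Euclidean spaces. For every $\varepsilon>0$ there are independent Gaussian vectors $\gamma_j$ such that the support of $\gamma_j$ is the affine hull of the support of $\xi_j$, and
$$
R\Big(\sum_jA_j\gamma_j,\sum_jB_j\gamma_j\Big)\le R\Big(\sum_jA_j\xi_j,\sum_jB_j\xi_j\Big)+\varepsilon .
$$
\end{theorem}

{\bf Proof}. Put $L_1=\sum A_j\xi_j$ and $L_2=\sum B_j\xi_j$. After shifting and passing to subspaces, we may assume that the affine hull of the support of $\xi_j$ is $\R^{m_j}$. For a family $\Sigma=(\Sigma_j)$ of positive semidefinite matrices, define a quadratic form on $V\times W$ by
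$$
M_\rho^\Sigma(u,v)=\sum_j\Big(\rho\langle\Sigma_jA_j^\top u,A_j^\top u\rangle+\rho\langle\Sigma_jB_j^\top v,B_j^\top v\rangle-2\langle\Sigma_jA_j^\top u,B_j^\top v\rangle\Big).
$$
By Lemma \ref{known}, it suffices to find, for each $\rho>R(L_1,L_2)$, positive definite $\Sigma_j$ with $M_\rho^\Sigma\ge0$. We use induction on $\dim V+\dim W$. We may assume that the ranges of the $A_j$ span $V$ and those of the $B_j$ span $W$. The case $V=W=\{0\}$ is trivial. Otherwise fix $\tau$ with $R(L_1,L_2)<\tau<\rho$.

Let $\Lambda_j=\{(A_jw,B_jw):w\in\R^{m_j}\}$. Let $\mathcal{C}$ be the convex hull of the quadratic forms
$$
(u,v)\mapsto\tau\langle u,x\rangle^2+\tau\langle v,y\rangle^2-2\langle u,x\rangle\langle v,y\rangle,
$$
where $(x,y)$ runs over the unit vectors in $\bigcup\Lambda_j$. This set is nonempty and compact. We claim that it contains a nonnegative form.

Suppose not. As in semidefinite duality, there is then a linear functional that is negative on $\mathcal{C}$ and nonnegative on the cone of nonnegative forms. It can be written as $M\mapsto\sum_{i=1}^kM(u_i,v_i)$. Put $Px=(\langle u_i,x\rangle)_{i=1}^k$ and $Qy=(\langle v_i,y\rangle)_{i=1}^k$. For all nonzero $(x,y)\in\bigcup\Lambda_j$ we have
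$$
2\langle Px,Qy\rangle>\tau(|Px|^2+|Qy|^2).
$$
In particular, $(x,y)\mapsto(Px,Qy)$ is injective on each $\Lambda_j$, so the vectors $(PA_j\xi_j,QB_j\xi_j)$ are not all degenerate. Lemma \ref{core} gives $R(L_1,L_2)\ge R_0(PL_1,QL_2)\ge\tau$, a contradiction.

Hence there is a positive semidefinite family $\Sigma'$ such that $M_\tau^{\Sigma'}\ge0$ and the matrices $\Gamma_1=\sum A_j\Sigma_j'A_j^\top$, $\Gamma_2=\sum B_j\Sigma_j'B_j^\top$ are not both zero. Let $V'$ and $W'$ be their kernels. The form
$$
M_\rho^{\Sigma'}(u,v)=M_\tau^{\Sigma'}(u,v)+(\rho-\tau)\big(\langle\Gamma_1u,u\rangle+\langle\Gamma_2v,v\rangle\big)
$$
is nonnegative, and it is positive outside $V'\times W'$.

The orthogonal projections of $L_1$ and $L_2$ on $V'$ and $W'$ have maximal correlation less than $\tau$. By the induction hypothesis, there is a positive definite family $\Sigma''$ with $M_\tau^{\Sigma''}\ge0$ on $V'\times W'$. Since $\rho>\tau$ and the ranges span $V$ and $W$, the form $M_\rho^{\Sigma''}$ is positive at all nonzero points of $V'\times W'$. By compactness of the unit sphere (Finsler's lemma), $M_\rho^{\Sigma'}+sM_\rho^{\Sigma''}$ is positive definite for small $s>0$. The matrices $\Sigma_j=\Sigma_j'+s\Sigma_j''$ have the required properties. $\Box$

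\end{document}
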